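# Fermionic SYK models with three and four supercharges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct Sachdev-Ye-Kitaev (SYK) models with $\mathcal N=3$ and $\mathcal N=4$ supersymmetry that contain only Majorana fermions and have cubic supercharges. The algebra closes exactly in every sample. The $\mathcal N=4$ Hamiltonian contains a four-fermion interaction between two sets of R-singlet bilinears with arbitrary, for instance independent Gaussian, couplings. Four supercharges is the maximum in the following sense: if $\mathcal N\ge5$ cubic supercharges are rotated by a $\mathrm{Spin}(\mathcal N)$ that acts linearly on the fermions with charges at most one, then the Hamiltonian is a classical Ising Hamiltonian. For both new models we find the Altland-Zirnbauer class in each spin sector, taking the $\mathcal N=3$ couplings to form a tight frame. For these $\mathcal N=3$ couplings we count the zero-energy states exactly and bound the gap from below. For $\mathcal N=4$ we obtain the ground state energy, a quadratic BPS bound and the exact BPS index. We do not prove results on level statistics or large $N$ dynamics.

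## 1 Introduction

The random matrix ensemble assigned to a disordered Hamiltonian is fixed by its symmetries, through the Altland-Zirnbauer classification [1]. Supersymmetry changes this assignment, because the random object is then the supercharge and the Hamiltonian is its square. The standard examples are the $\mathcal N=1$ and $\mathcal N=2$ versions [2] of the SYK model [3], whose supercharges are random cubic polynomials in $N$ Majorana fermions. Li, Liu, Xin and Zhou [4] classified the $\mathcal N=1$ model and asked what higher supersymmetry would do. The $\mathcal N=2$ case was treated in [5], and the corresponding gravitational ensembles in [6, 7].

Beyond two supercharges, the first difficulty is to find a model. The $\mathcal N=4$ disordered models of [8, 9, 10] contain dynamical bosons, so their Hilbert spaces are infinite dimensional. Cubic supercharges with $\mathcal N=4$ also arise from group manifolds and Wolf spaces [11, 12], but there the couplings are structure constants and cannot be drawn at random. As far as we know, no purely fermionic SYK model with $\mathcal N>2$ has been constructed. Such models are of interest for gravity as well. The classification of near-BPS black hole dynamics in [13] contains theories with $\mathcal N=3$ and with large $\mathcal N=4$ symmetry, and none with $\mathcal N>4$ if the algebra of charges is linear.

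How many supercharges can a cubic fermionic SYK model have? Our results are the following.

- **There is an $\mathcal N=4$ model** with R-symmetry $SU(2)\times SU(2)$ on $N=4(n_1+1)(n_2+1)$ fermions. It has $n_1n_2(2n_1+1)(2n_2+1)$ unconstrained couplings, which appear in $H$ as a four-fermion SYK term. For $n_1,n_2\ge2$ and generic couplings, it has no accidental conserved bilinears (Theorem 2).
- **For $\mathcal N\ge5$ only classical Ising Hamiltonians occur**, provided that there is a linear $\mathrm{Spin}(\mathcal N)$ R-symmetry under which no fermion has charge larger than one (Theorem 3). Our models satisfy these hypotheses with $\mathcal N=3,4$, so the threshold is sharp in this class.
- **There is an $\mathcal N=3$ model** on $4n+m$ fermions (Theorem 1). For tight frame couplings it has exactly $2^{n+m/2}$ zero-energy states, all singlets, and a gap of at least $1/(4m)$ (Theorem 6).
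- In each spin sector of these models, $H$ is an explicit threshold plus the square of a matrix in an Altland-Zirnbauer class (Theorems 4 and 5). For $\mathcal N=4$ we compute the index of the states at threshold (Theorem 7).

Two ingredients are borrowed. One is the splitting of a supercharge into a part built from free fermions and R-currents and a remainder, due to Goddard and Schwimmer [14]. The other is Kostant's cubic Dirac operator [15]. At zero disorder our $\mathcal N=4$ model is a free fermion form of the Wolf space construction [12], and we claim no novelty for that point. The new observation is that the disorder drops out of the condition for the algebra to close.

Section 2 constructs the models and proves the obstruction for $\mathcal N\ge5$. Section 3 gives the random matrix classification. Section 4 treats ground states and BPS states, and Section 5 lists open questions. Two steps of the proofs are in the appendices.

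## 2 Construction of the models

### 2.1 Conventions

Majorana fermions satisfy $\{\gamma_a,\gamma_b\}=2\delta_{ab}$, and their number $N$ is even. A cubic supercharge is an operator $i\sum_{a<b<c}C_{abc}\gamma_a\gamma_b\gamma_c$ with $C$ real and antisymmetric. A model with $\mathcal N$ supercharges is a family $Q(u)$ of such operators, linear in $u\in\mathbb R^{\mathcal N}$, with
$$Q(u)^2=|u|^2H.\tag{2.1}$$
This is equivalent to $\{Q_\mu,Q_\nu\}=2\delta_{\mu\nu}H$. For an antisymmetric matrix $A$ we put $\widehat A=\frac i4\gamma^TA\gamma$, so that $[\widehat A,\widehat B]=i\widehat{[A,B]}$.

The quaternion units $e_1,e_2,e_3$ act on $\mathbb R^{4n}=\mathbb H^n$ by antisymmetric matrices $I_1,I_2,I_3$. We call a real matrix *quaternionic* if it intertwines these actions. It can be written as a matrix with quaternion entries, and transposition then becomes the quaternionic adjoint. Traces of such matrices are always real traces. The antisymmetric quaternionic matrices form $\mathfrak{sp}(n)$.

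A set of $4n$ Majorana fermions $\psi$ carries the spin
$$S_c=\tfrac12\widehat{I_c},\qquad [S_1,S_2]=iS_3 .$$
For $n=1$ the Fock space is one doublet plus two singlets. Hence $(u\cdot S)^2=\frac14|u|^2\Pi$ for $n=1$, where $\Pi$ projects on the doublet. For general $n$,
$$\operatorname{Tr}e^{2i\theta S_3}=(2+2\cos\theta)^n .\tag{2.2}$$

### 2.2 $\mathcal N=3$ supersymmetric extension

Take $4n$ fermions $\psi$ and $m$ singlet fermions $\chi_r$, with $m$ even. The couplings are $m$ quaternionic row vectors $v_r$ of length $n$. The matrix $P_r=v_r^Tv_r$ is $|v_r|^2$ times the projector on a quaternionic line, which we regard as an orbital. Different orbitals need not be orthogonal. Define
$$Q_c=\sum_{r=1}^m\chi_r\,S_c^{(r)},\qquad S_c^{(r)}=\tfrac12\widehat{I_cP_r},\qquad c=1,2,3 .\tag{2.3}$$

Let $u$ be a unit vector and $I=\sum u_cI_c$. The square of $u\cdot S^{(r)}$ is $\frac14|v_r|^4\Pi_r$, where $\Pi_r$ is the doublet projector of the orbital. Since $I^2=-1$, we also have $[IP_r,IP_s]=-[P_r,P_s]$. Therefore $Q(u)^2$ equals
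$$H=\frac14\sum_r|v_r|^4\,\Pi_r+\frac1{16}\sum_{r<s}\chi_r\chi_s\;\psi^T[P_r,P_s]\psi ,\tag{2.4}$$
which does not depend on $u$. We have shown:

**Theorem 1.** *For all $v_1,\dots,v_m$, the operators (2.3) satisfy the $\mathcal N=3$ algebra with the Hamiltonian (2.4). They form a triplet under $S$.*

In Sections 3 and 4 we assume that the couplings form a *tight frame*,
$$\sum_rP_r=1 .\tag{2.5}$$
For $m\ge n$, a natural ensemble with this property takes the $v_r$ to be the rows of the first $n$ columns of a Haar distributed matrix in $Sp(m)$. The mean of the spectrum is $\frac18\sum|v_r|^4$. Under (2.5) it lies between $n^2/(8m)$ and $n/8$, so $H$ is extensive when $m$ is proportional to $n$.

### 2.3 $\mathcal N=4$ supersymmetric extension

The fermions are listed in the following table. Their total number is $N=4(n_1+1)(n_2+1)$.

| Field | Number | $SU(2)\times SU(2)$ |
|---|---|---|
| $\psi$ | $4n_1$ | $(\frac12,0)$ |
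| $\tilde\psi$ | $4n_2$ | $(0,\frac12)$ |
| $\chi$ | $m=4n_1n_2$ | $(0,0)$ |
| $\xi$ | $4$ | $(\frac12,\frac12)$ |

Let $S$ and $\tilde S$ be the spins of $\psi$ and $\tilde\psi$, and put $L=S+\tilde S$. For a quaternion $x$ write $\xi(x)=\sum_{\mu=0}^3x_\mu\xi_\mu$.

Let $\mathcal M$ be the space of quaternionic $n_1\times n_2$ matrices. It has real dimension $m$. On matrices we use the inner product $\operatorname{tr}M^TM'$. Choose orthonormal bases $M^0_a$ of $\mathcal M$, $X_A$ of $\mathfrak{sp}(n_1)$ and $Y_B$ of $\mathfrak{sp}(n_2)$.

The couplings are an arbitrary real matrix $J_{AB}$. They define a symmetric operator on $\mathcal M$,
$$\mathcal J(M)=\sum_{A,B}J_{AB}X_AMY_B .$$
Fix any $\kappa>\|\mathcal J\|$ and put
$$M_a=(\kappa+\mathcal J)^{1/2}M_a^0 .$$
For example, one can take the $J_{AB}$ to be independent Gaussians and $\kappa=2\|\mathcal J\|$. For $u\in\mathbb H$ the supercharge is
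$$Q(u)=i\sum_a\chi_a\,\psi^TuM_a\tilde\psi+\sqrt{8\kappa}\left[\sum_{c=1}^3\Big(\xi(e_cu)S_c+\xi(ue_c)\tilde S_c\Big)-\frac i2\,\xi(u)\,\xi_0\xi_1\xi_2\xi_3\right].\tag{2.6}$$
It is Hermitian, cubic in the fermions, and linear in $u$.

We first compute the square at $u=1$. Write $Q(1)=\tilde Q+D$, where
$$\tilde Q=\sum_a\chi_aB_a,\qquad B_a=i\psi^TM_a\tilde\psi,\qquad D=\sqrt{8\kappa}\,\big(\xi\cdot L-\tfrac12\omega\big),\qquad\omega=i\xi_1\xi_2\xi_3 ,$$
and $\xi\cdot L=\sum_{c=1}^3\xi_cL_c$.

**The square of $D$.** The operator $\omega$ commutes with $\xi\cdot L$ and squares to one, and $(\xi\cdot L)^2=L^2+\omega\,\xi\cdot L$. Hence $D^2=8\kappa(L^2+\frac14)$. Since $M_a$ is quaternionic, $\tilde Q$ commutes with $L$. It therefore anticommutes with $D$, and
$$H:=Q(1)^2=\tilde Q^2+8\kappa\big(L^2+\tfrac14\big).\tag{2.7}$$

**The square of $\tilde Q$.** We have $\tilde Q^2=\sum_aB_a^2+\sum_{a<b}\chi_a\chi_b[B_a,B_b]$. The commutator is
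$$[B_a,B_b]=\psi^TF(M_a,M_b)\psi+\tilde\psi^T\tilde F(M_a,M_b)\tilde\psi,$$
where
$$F(M,M')=MM'^T-M'M^T,\qquad \tilde F(M,M')=M^TM'-M'^TM .$$
For the diagonal terms, split $\psi_i\psi_j$ and $\tilde\psi_k\tilde\psi_l$ into Kronecker deltas and antisymmetric parts. This gives
$$\sum_aB_a^2=\operatorname{tr}\Phi(1)+\sum_Y\big(\psi^T\Phi(Y)\psi\big)\big(\tilde\psi^TY\tilde\psi\big),\qquad\Phi(Y)=\sum_aM_aYM_a^T,\tag{2.8}$$
where $Y$ runs over an orthonormal basis of all real antisymmetric $4n_2\times4n_2$ matrices.

To evaluate $\Phi$, note that $\sum_aM_a\otimes M_a=\sum_a(\kappa+\mathcal J)M^0_a\otimes M^0_a$. We may take the $M_a^0$ to be matrix units multiplied by $q/2$, with $q\in\{1,e_1,e_2,e_3\}$. The identity $\sum_qqz\bar q=4\operatorname{Re}z$ shows that $\sum_aM_a^0ZM_a^{0T}=\frac14\operatorname{tr}Z$ for quaternionic $Z$. For such $Z$ we conclude that
$$\Phi(Z)=\frac\kappa4\operatorname{tr}Z+\frac14\sum_{A,B}J_{AB}X_A\operatorname{tr}(Y_BZ),\qquad\Phi(I_cZ)=I_c\Phi(Z).\tag{2.9}$$

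The real antisymmetric matrices are the orthogonal sum of $\mathfrak{sp}(n_2)$ and the three spaces $\{I_cZ\}$, with $Z$ symmetric and quaternionic. So there are three kinds of terms in (2.8).

- For $Y=Y_B$ we have $\Phi(Y)=-\frac14\sum_AJ_{AB}X_A$. These terms contribute $4\sum J_{AB}\widehat X_A\widehat Y_B$.
- For $Y=I_cZ$ with $Z$ symmetric and traceless, $\Phi(Y)=0$, because $\operatorname{tr}(Y_BZ)=0$.
- For $Y=I_c/\sqrt{4n_2}$, the total contribution is $\frac\kappa4\sum_c(\psi^TI_c\psi)(\tilde\psi^TI_c\tilde\psi)=-16\kappa\,S\cdot\tilde S$.

The constant term is $\operatorname{tr}\Phi(1)=\kappa m$.

The term $-16\kappa\,S\cdot\tilde S$ is the only part of $\tilde Q^2$ that is not invariant under separate rotations of $\psi$ and $\tilde\psi$. It does not involve $J$, and it is cancelled by the cross term of $8\kappa L^2$ in (2.7). What remains is
$$\begin{aligned}H={}&4\sum_{A,B}J_{AB}\widehat X_A\widehat Y_B+\sum_{a<b}\chi_a\chi_b\Big(\psi^TF(M_a,M_b)\psi+\tilde\psi^T\tilde F(M_a,M_b)\tilde\psi\Big)\\&+8\kappa\,(S^2+\tilde S^2)+\kappa(m+2).\end{aligned}\tag{2.10}$$

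**The other supercharges.** Let a pair of unit quaternions $(p,p')$ rotate $\psi$ by $p$, rotate $\tilde\psi$ by $p'$, and send $\xi(x)$ to $\xi(px\bar p')$. The pair $(u,1)$ sends $Q(1)$ to the operator $Q(u)$ of (2.6). For the term containing $S$, this follows by summing over the rotated basis $ue_c\bar u$.

Every term of (2.10) is invariant under these rotations. So $Q(u)^2=H$ for all unit $u$, which is (2.1). The pairs $(p,p)$ fix $Q(1)$, and hence $(p,p')$ sends $Q(u)$ to $Q(pu\bar p')$. This proves part (i) of the next theorem. Part (ii) is proved in Appendix A.

**Theorem 2.** *Let $J$ be any real matrix and let $\kappa>\|\mathcal J\|$.*

*(i) The operators (2.6) satisfy the $\mathcal N=4$ algebra with the Hamiltonian (2.10). They form a vector of $\mathrm{Spin}(4)=SU(2)\times SU(2)$.*

*(ii) Suppose that $n_1,n_2\ge2$ and that $J$ lies outside a certain proper algebraic subset. Then every fermion bilinear commuting with $H$ is a linear combination of $S_c$, $\tilde S_c$ and $i\xi_\mu\xi_\nu$.*

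The first term of (2.10) is an ordinary SYK interaction with independent couplings. Part (ii) distinguishes the model from coset models, which conserve the generators of the denominator group. It also distinguishes it from Ising models, which conserve $N/2$ commuting bilinears.

### 2.4 More than four supercharges

We now consider an arbitrary cubic model with $\mathcal N\ge5$. We assume that $\mathrm{Spin}(\mathcal N)$ acts orthogonally on the space $V=\mathbb R^N$ of fermions and rotates the supercharges as a vector. In terms of the three-form $C(u)$ of $Q(u)$, this says that $\rho\cdot C(u)=C(\rho u)$ for $\rho\in\mathfrak{so}(\mathcal N)$.

In this subsection $e_1,\dots,e_{\mathcal N}$ is an orthonormal basis of $\mathbb R^{\mathcal N}$, and $C_i=C(e_i)$. Inner products $\langle\,,\rangle$ are extended complex bilinearly, and for tensors they sum over all index values. We write $(u\wedge w)v=u\langle w,v\rangle-w\langle u,v\rangle$.

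Put $\zeta=(e_1+ie_2)/\sqrt2$ and $R=\zeta\wedge\bar\zeta$, so that $R\zeta=\zeta$. The eigenvalues of $R$ on $V_{\mathbb C}$ are the *charges* of the fermions. They are at most one in absolute value exactly when $V$ consists of singlets, spinors, vectors and antisymmetric tensors.

By (2.1), $Q(\zeta)^2=0$. The quartic part of the square of a cubic is a nonzero multiple of $\sum_aC_{a[ij}C_{kl]a}$. Its vanishing is the Jacobi identity for the bracket defined by
$$\langle[x,y],z\rangle=C(\zeta)(x,y,z).$$
We call this complex Lie algebra $\mathfrak g$. Every $\rho$ with $\rho\zeta=0$ is a derivation of $\mathfrak g$, and so is $R+1$. All nonzero null vectors are related by rotation and scaling, so the choice of $\zeta$ is immaterial.

Appendix B shows that $\mathfrak g$ is solvable if the charges are at most one. From here on we assume only that $\mathfrak g$ is solvable. We will use the following fact. If $\delta$ is a derivation, then $\mathbb C\delta+\operatorname{ad}\mathfrak g$ is solvable, so it is triangular in some basis by Lie's theorem. In particular $\operatorname{ad}_{\delta y}=[\delta,\operatorname{ad}_y]$ is nilpotent.

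**Step 1: a quadratic identity.** Let $X$ be an antisymmetric operator on $V_{\mathbb C}$. In a real orthonormal basis define
$$x_a=\operatorname{tr}(X\operatorname{ad}_a),\qquad K_{ab}=\operatorname{tr}(\operatorname{ad}_a\operatorname{ad}_b).$$
Contracting the Jacobi identity with $X\otimes X$ gives $\langle x,x\rangle=2\sum_a\operatorname{tr}(X\operatorname{ad}_aX\operatorname{ad}_a)$. Expanding the action of $X$ on the three indices of $C(\zeta)$ gives
$$\langle X\cdot C(\zeta),X\cdot C(\zeta)\rangle=3\operatorname{tr}(KX^2)-6\sum_a\operatorname{tr}(X\operatorname{ad}_aX\operatorname{ad}_a).$$
We take $X$ to be the R-symmetry generator $e_3\wedge\bar\zeta$, for which $X\zeta=e_3$. Then
$$\|C_3\|^2+3\langle x,x\rangle=3\operatorname{tr}(KX^2).\tag{2.11}$$

**Step 2: the vector $x$ is real.** For derivations $\delta_1,\delta_2$ we have
$$\operatorname{tr}([\delta_1,\delta_2]\operatorname{ad}_y)=\operatorname{tr}(\delta_1\operatorname{ad}_{\delta_2y})=0 .$$
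Indeed, the nilpotent operator $\operatorname{ad}_{\delta_2y}$ is strictly triangular in a basis that triangularizes $\mathbb C\delta_1+\operatorname{ad}\mathfrak g$.

For $\mathcal N\ge5$, the algebra $\mathfrak{so}(\mathcal N-2)$ that fixes $e_1$ and $e_2$ is spanned by commutators. Hence $\operatorname{tr}(\rho\operatorname{ad}_y)=0$ for all $\rho$ in this algebra.

Let $t(v;u,w)$ be the vector obtained by contracting two indices of $C(v)$ with the generator $u\wedge w$. It is trilinear with real coefficients. By the previous paragraph and covariance, $t(e_i+ie_l;e_j,e_k)=0$ for distinct $i,j,k,l$. Taking real parts gives $t(e_i;e_j,e_k)=0$ for distinct $i,j,k$. Up to sign, $x$ is therefore
$$t(\zeta;e_3,\bar\zeta)=\tfrac12\big(t(e_1;e_3,e_1)+t(e_2;e_3,e_2)\big),$$
which is real. Thus $\langle x,x\rangle\ge0$.

**Step 3: the Killing form.** Triangularize $\operatorname{ad}\mathfrak g$ and write the diagonal entries of $\operatorname{ad}_y$ as $\langle\alpha_k,y\rangle$. Then $K=\sum_k\alpha_k\otimes\alpha_k$. Each $\alpha_k$ is orthogonal to $[\mathfrak g,\mathfrak g]$ and to the image of every derivation.

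The first property says that $C(\zeta)(\alpha_k,\cdot,\cdot)=0$. The second says that $R\alpha_k=\alpha_k$, and that $\rho\alpha_k=0$ whenever $\rho\zeta=0$. So $\alpha_k$ is zero or a highest weight vector of a vector representation. If $\mathbb R^{\mathcal N}\otimes G$ is the sum of the vector representations in $V$, then $\alpha_k=\zeta\otimes\phi_k$ with $\phi_k\in G_{\mathbb C}$.

Consider the $\phi\in G_{\mathbb C}$ with $C(\zeta)(\zeta\otimes\phi,\cdot,\cdot)=0$. By covariance this condition holds for all null vectors if it holds for one, so it is preserved by complex conjugation. Its solutions are the complexification of a real subspace $G_0$, and they include all the $\phi_k$.

Let $f$ run over an orthonormal basis of $G_0$. The two-form $C(u)(w\otimes f,\cdot,\cdot)$ vanishes when $u=w$ is null. Therefore
$$C_i(e_j\otimes f,\cdot,\cdot)=\delta_{ij}T^f+A^f_{ij},\qquad A^f_{ij}=-A^f_{ji}.\tag{2.12}$$
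By covariance $T^f$ is invariant, and $\|A_{ij}^f\|$ is the same for all $i\ne j$. Now
$$\operatorname{tr}(KX^2)=-\sum_k\langle\phi_k,\phi_k\rangle=-\sum_f\operatorname{tr}\big(\operatorname{ad}_{\bar\zeta\otimes f}^{\,2}\big)=\sum_f\big\langle T^f-iA^f_{12},\,T^f-iA^f_{12}\big\rangle .$$
The real part of (2.11) thus gives
$$\|C_3\|^2+3\sum_f\|A_{31}^f\|^2\le3\sum_f\|T^f\|^2 .\tag{2.13}$$

**Step 4: a sum of nonnegative terms.** Extend the vectors $e_i\otimes f$ to an orthonormal basis of $V$. For a triple of basis vectors, let $\nu_i$ be the number of them that lie in $e_i\otimes G_0$. For a function $h$ of triples put $[h]=\sum_{a,b,c}h(a,b,c)\,C_3(a,b,c)^2$. In this notation (2.13) reads
$$[1+\nu_1-\nu_3]\le0 .$$
From (2.12),
$$C_3(e_3\otimes f,e_3\otimes f',\cdot)=C_1(e_1\otimes f,e_3\otimes f',\cdot)=C_3(e_1\otimes f',e_1\otimes f,\cdot).$$
Hence $[\nu_3(\nu_3-1)]=[\nu_1(\nu_1-1)]$. Combining this with twice the inequality, we find
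$$\big[(\nu_3-1)(\nu_3-2)+\nu_1(3-\nu_1)\big]\le0 .$$

Both summands are nonnegative. So every triple that occurs in $C_3$ has $\nu_3\in\{1,2\}$ and $\nu_1\in\{0,3\}$. Since $\nu_1+\nu_3\le3$, we get $\nu_1=0$. Then $[\nu_3(\nu_3-1)]=0$, so $\nu_3=1$.

It follows that $C_3=\sum_f(e_3\otimes f)\wedge T^f$, and that $T^f$ has no index in $e_3\otimes G_0$. Being invariant, $T^f$ has no index in $\mathbb R^{\mathcal N}\otimes G_0$ at all. By covariance,
$$Q_\mu=\sum_f\chi^f_\mu B_f ,$$
where $\chi^f_\mu$ is the fermion $e_\mu\otimes f$ and the $B_f$ are bilinears in the remaining fermions. The relation $\{Q_1,Q_2\}=\sum\chi_1^f\chi_2^{f'}[B_f,B_{f'}]=0$ forces the $B_f$ to commute. They can then be brought to $2\times2$ block form simultaneously. We have proved:

**Theorem 3.** *Let $\mathcal N\ge5$ cubic supercharges satisfy (2.1) and form a vector of a $\mathrm{Spin}(\mathcal N)$ that acts linearly on the fermions. Suppose that all fermion charges are at most one, or more generally that $\mathfrak g$ is solvable. Then, after an orthogonal change of fermions,*
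$$Q_\mu=\sum_{f,k}h_{fk}\,\chi_\mu^f\sigma_k,\qquad H=\sum_f\Big(\sum_kh_{fk}\sigma_k\Big)^2,$$
*where the $h_{fk}$ are real and the $\sigma_k=i\gamma_{2k-1}\gamma_{2k}$ are commuting Ising spins.*

Step 2 is the step that fails for $\mathcal N=4$, because $\mathfrak{so}(2)$ is abelian.

## 3 Random matrix classification

Following [4], we classify a supercharge and then square it. We use the standard antiunitary operator $T$ that commutes with each of $N$ Majorana fermions. It is one of the two operators $P,R$ of [4], and it has these properties:

- $T^2=1$ for $N\equiv0,2\pmod 8$, and $T^2=-1$ for $N\equiv4,6\pmod 8$.
- $T$ preserves fermion parity if $N\equiv0\pmod4$, and reverses it otherwise.

We write $T_+$ for an antiunitary operator that commutes with the matrix being classified, and $T_-$ for one that anticommutes with it. The statements below are algebraic. They identify the space of matrices in which each sample lies.

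### 3.1 $\mathcal N=3$ supersymmetric classification

Assume (2.5), and put $\chi_0=m^{-1/2}\sum_r\chi_r$. Then
$$\{Q_c,\chi_0\}=\frac2{\sqrt m}\,S_c .\tag{3.1}$$
The Hermitian operator $Q'=Q_3-\chi_0S_3/\sqrt m$ anticommutes with $\chi_0$ and commutes with $S_3$. Hence
$$H=Q'^2+\frac{S_3^2}m .\tag{3.2}$$

Write $S_\pm=S_1\pm iS_2$ and $Q_\pm=Q_1\pm iQ_2$. Let $\mathcal H_j$ be the space of states with $S_3=j$ that are annihilated by $S_+$ and $Q_+$. Every eigenvalue of $H$ occurs in some $\mathcal H_j$, as one sees by taking the largest $S_3$ in its eigenspace.

The relations $[S_+,Q_3]=-Q_+$, $\{Q_+,Q_3\}=0$ and (3.1) show that $Q_3$ and $\chi_0$ preserve $\mathcal H_j$. The operator $\chi_0$ commutes with $H$ and exchanges the even and odd parts of $\mathcal H_j$. On the even part we define the Hermitian matrix $q_j=i\chi_0Q'$, whose square is $Q'^2$.

The antiunitary operator $\Theta=Te^{i\pi S_2}$ commutes with $S_3$, $S_+$, $Q_3$, $Q_+$ and $\chi_0$. It preserves $\mathcal H_j$, and there $\Theta^2=(-1)^{2j}T^2$. There are two cases.

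- $N\equiv0\pmod4$: the operator $\Theta$ preserves parity and anticommutes with $q_j$. It serves as $T_-$.
- $N\equiv2\pmod4$: the operator $\chi_0\Theta$ preserves parity, commutes with $q_j$, and has square $\Theta^2$. It serves as $T_+$.

**Theorem 4.** *For tight frame couplings, the restriction of $H$ to $\mathcal H_j$ consists of two copies of $j^2/m+q_j^2$. The class of $q_j$ is given by the following table.*

| $(N+8j)\bmod8$ | $T_+^2$ | $T_-^2$ | Cartan label | Dyson index |
|---|---|---|---|---|
| 0 | | $+1$ | D | 2 |
| 2 | $+1$ | | AI | 1 |
| 4 | | $-1$ | C | 2 |
| 6 | $-1$ | | AII | 4 |

Here D stands for imaginary antisymmetric matrices of any size. Dyson index 2 does not occur in the $\mathcal N=1$ table of [4].

### 3.2 $\mathcal N=4$ supersymmetric classification

The Hamiltonian (2.10) does not contain $\xi$. We work in the Fock space $\mathcal F$ of the other $N-4$ fermions. Each level has an additional fourfold degeneracy in the full Hilbert space. On states of $L$-spin $\ell$, equation (2.7) reads
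$$H=E_\ell+\tilde Q^2,\qquad E_\ell=2\kappa(2\ell+1)^2 .\tag{3.3}$$

Put $W=[S_+,\tilde Q]=-[\tilde S_+,\tilde Q]$. The operators $S_+$, $\tilde S_+$ and $W$ commute with $H$ and raise $L_3$ by one. Let $\mathcal H_\ell$ be their common kernel among states with $L_3=\ell$. As before, every eigenvalue of $H$ occurs in some $\mathcal H_\ell$.

The operator $\tilde Q$ preserves $\mathcal H_\ell$. To see this, let $v\in\mathcal H_\ell$. Then $S_+\tilde Qv=-\tilde S_+\tilde Qv=Wv=0$. Since $v$ is an eigenvector of $L^2$, we also have
$$W\tilde Qv=[S_+,\tilde Q^2]\,v=-8\kappa\,[S_+,L^2]\,v=0 .$$

The parities $\Gamma=e^{2\pi iS_3}$ and $\Gamma_\chi=\chi_1\cdots\chi_m$ preserve $\mathcal H_\ell$ and anticommute with $\tilde Q$. Their product is a symmetry. We fix its value and use $\Gamma$ as the chirality.

Let $T$ be the antiunitary operator of $\mathcal F$, and put $\Theta=Te^{i\pi L_2}$. It commutes with $L_3$, $S_+$, $\tilde S_+$, $\Gamma$ and $\Gamma_\chi$, and it anticommutes with $\tilde Q$ and $W$. So we may take $T_-=\Theta$ and $T_+=\Theta\Gamma$. Both have square $(-1)^{2\ell+(N-4)/4}$.

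**Theorem 5.** *On each eigenspace of $\Gamma\Gamma_\chi$ in $\mathcal H_\ell$,*
$$\tilde Q=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix},\qquad H=E_\ell+\begin{pmatrix}AA^\dagger&0\\0&A^\dagger A\end{pmatrix},$$
*where $A$ is a rectangular matrix of the following type.*

| $(N+8\ell)\bmod8$ | $T_+^2$ | $T_-^2$ | Cartan label | Entries of $A$ |
|---|---|---|---|---|
| 4 | $+1$ | $+1$ | BDI | $\mathbb R$ |
| 0 | $-1$ | $-1$ | CII | $\mathbb H$ |

The Wishart form found in [4] thus survives, with its origin moved to $E_\ell$. The blocks are in general no longer square, and the next section computes the difference of their sizes.

## 4 Exact results on the spectrum

### 4.1 Ground states and gap for $\mathcal N=3$

Assume (2.5). By (3.2) and rotation invariance, a state of spin $j$ has energy at least $j^2/m$. In particular, all zero-energy states are singlets.

Since $Q_+^2=0$ and $\{Q_+,Q_-\}=4H$, the kernel of $H$ is isomorphic to the cohomology of $Q_+$, graded by $S_3$. This cohomology lies in degree zero. Its dimension is therefore the Euler characteristic of the part of the complex with integer $S_3$.

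Representations of half-integer spin contribute nothing to $\operatorname{Tr}e^{i\pi S_3}$. The Euler characteristic thus equals this trace over the whole Hilbert space, which is $2^n\cdot2^{m/2}$ by (2.2).

On an eigenspace of positive energy, $Q_+$ is nonzero. Such an eigenspace must contain a state with $|S_3|\ge\frac12$. We conclude:

**Theorem 6.** *For every tight frame, the $\mathcal N=3$ model has exactly $2^{n+m/2}$ zero-energy states, and all of them are singlets. States of spin $j$ have energy at least $j^2/m$. Every nonzero eigenvalue is at least $1/(4m)$.*

The restriction of ground states to a few R-charges is called R-charge concentration in [16]. Here it holds in every sample. When $m$ is proportional to $n$, the theorem gives a gap of order at least $1/N$ for an extensive Hamiltonian.

### 4.2 BPS bound and index for $\mathcal N=4$

The highest weight vector of a representation $(j_1,j_2)$ of $(S,\tilde S)$ has $L$-spin $j_1+j_2$. By (3.3) its energy is at least $E_{j_1+j_2}$. We call the representation BPS if equality holds, and we let $d_{j_1,j_2}$ be the number of such representations in $\mathcal F$. Define
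$$\mathcal I_\ell=\sum_{j_1+j_2=\ell}(-1)^{2j_1}d_{j_1,j_2}.$$
This plays the role that the index of [17] plays for large $\mathcal N=4$ conformal field theories.

Let $\mathcal F_\ell$ be the space of highest weight vectors of $L$-spin $\ell$. Both $\tilde Q$ and $\Gamma$ act on it. A vector in the kernel of $\tilde Q$ has energy $E_\ell$. By (3.3), no state of that energy has $L_3>\ell$. The vector is therefore annihilated by $S_+$, $\tilde S_+$ and $W$.

So the kernel of $\tilde Q$ in $\mathcal F_\ell$ lies in $\mathcal H_\ell$, and it is spanned by the BPS highest weight vectors with $j_1+j_2=\ell$. Since $\Gamma$ anticommutes with $\tilde Q$,
$$\mathcal I_\ell=\operatorname{Tr}_{\mathcal H_\ell}\Gamma=\operatorname{Tr}_{\mathcal F_\ell}\Gamma .$$
The last trace does not depend on the couplings. By (2.2) and the orthogonality of $SU(2)$ characters,
$$\mathcal I_\ell=2^{m/2}\,\frac2\pi\int_0^\pi(2-2\cos\theta)^{n_1}(2+2\cos\theta)^{n_2}\sin\theta\,\sin\big((2\ell+1)\theta\big)\,d\theta .\tag{4.1}$$

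Put $n=n_1+n_2$ and substitute $s=\sin^2(\theta/2)$. Then (4.1) becomes
$$\mathcal I_\ell=\mathcal A\;\mathbb E\sin\big((2\ell+1)\theta\big),\qquad\mathcal A=\frac{2^{m/2}\,4^{n+1}\,n_1!\,n_2!}{\pi\,(n+1)!},$$
where $s$ has the $\mathrm{Beta}(n_1+1,n_2+1)$ distribution. This distribution has mean $(n_1+1)/(n+2)$ and variance at most $1/(4n)$, so it concentrates as $n\to\infty$. For $\ell=0$ the integrand in (4.1) is positive on $(0,\pi)$. We have proved:

**Theorem 7.** *For every $J$ and every $\kappa>\|\mathcal J\|$, the following hold.*

*(i) States with spins $(j_1,j_2)$ under $(S,\tilde S)$ have energy at least $2\kappa(2j_1+2j_2+1)^2$. The index of the states that saturate this bound is (4.1).*

*(ii) The ground state energy is exactly $2\kappa$, and its degeneracy is at least $4\,\mathcal I_0>0$.*

*(iii) If $n\to\infty$ and $n_1/n\to\sin^2(\pi\gamma/2)$ with $0<\gamma<1$, then for each fixed $\ell$,*
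$$\frac{\mathcal I_\ell}{\mathcal A}\longrightarrow\sin\big((2\ell+1)\pi\gamma\big).$$

In particular, the $\mathcal N=4$ model has no state of zero energy. Its ground state energy is less than a fraction $2/m$ of the mean of the spectrum, and its protected states are those that saturate the quadratic bound.

## 5 Conclusion and outlook

Cubic Majorana models with quenched disorder admit three and four supercharges. With a linear $\mathrm{Spin}(\mathcal N)$ R-symmetry and fermion charges at most one, any further supercharge makes the Hamiltonian classical. In the two new models, supersymmetry shifts the squared supercharge by a threshold that is quadratic in the spin. The symmetry class depends on the spin as well as on $N$ modulo 8.

Several questions remain open. We have determined symmetry classes, but we have not proved that the levels follow the corresponding random matrix statistics. We have also not solved the models at large $N$. Their R-symmetries, their nonlinear energy bounds and the continuous parameter $\gamma$ suggest the $\mathcal N=3$ and large $\mathcal N=4$ Schwarzian theories of [13] as low-energy descriptions, but this is a conjecture. The $\mathcal N=4$ model uses $4n_1n_2$ singlet fermions, and it would be interesting to know how far this number can be reduced. Finally, we do not know whether the restriction on the charges in Theorem 3 can be removed.

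## A Conserved bilinears

We prove Theorem 2(ii). The Hamiltonian is a constant plus a four-form $H_4$. A bilinear $\widehat Z$ commutes with $H$ exactly when $Z\in\mathfrak{so}(N)$ annihilates $H_4$.

The $M_a$ form a basis of $\mathcal M$, and we use it to identify the space of the $\chi$ with $\mathcal M$. The $\chi^2\psi^2$ and $\chi^2\tilde\psi^2$ components of $H_4$ are then the bilinear maps $F$ and $\tilde F$. We use two properties of $F$, and their analogues for $\tilde F$.

- The values $F(M,M')$ span $\mathfrak{sp}(n_1)$, even when $M$ and $M'$ are supported in one given column.
- For $X\in\mathfrak{sp}(n_1)$ we have $\operatorname{tr}\big(XF(M,M')\big)=2\langle XM,M'\rangle$. This form is nondegenerate when $X^2=-1$.

The Hamiltonian is even in each of $\psi,\tilde\psi,\chi,\xi$ separately. So the block diagonal part of $Z$ and each of its off-diagonal blocks are conserved separately. We treat them in turn.

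**Blocks mixing $\xi$ with another field.** A nonzero block of this kind gives a nonzero vector of type $\psi$, $\tilde\psi$ or $\chi$ whose contraction with $H_4$ vanishes. The two properties above exclude this.

**The $\psi\chi$ block.** View it as a map $Z:\mathcal M\to\mathbb R^{4n_1}$. The $\chi^3\psi$ component of the conservation law is
$$F(M,M')ZM''+\text{cyclic}=0 .$$
Take $M''$ in one column and $M,M'$ in another, which is possible because $n_2\ge2$. Only the first term survives, so $ZM''=0$. Thus $Z=0$. The $\tilde\psi\chi$ block vanishes by the same argument with rows.

**The $\psi\tilde\psi$ block.** The $\chi^2\psi\tilde\psi$ component is $F(M,M')Z=Z\tilde F(M,M')$. Take $M,M'$ to be matrix units in the same column and different rows. Then $\tilde F=0$, and the resulting matrices $F$ have no common kernel because $n_1\ge2$. So $Z=0$.

**The diagonal blocks.** Call the blocks on $\psi,\tilde\psi,\chi$ respectively $Z_1,Z_2,Z_3$. The block on $\xi$ is unconstrained. Invariance of $F$ means
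$$[Z_1,F(M,M')]=F(Z_3M,M')+F(M,Z_3M').\tag{A.1}$$
So $Z_1$ normalizes $\mathfrak{sp}(n_1)$. Derivations of this algebra are inner, and its commutant is $\mathbb H$. Hence $Z_1$ lies in $\mathfrak{sp}(n_1)+\operatorname{span}(I_c)$. The same holds for $Z_2$. After subtracting multiples of $S_c$ and $\tilde S_c$, we may assume that $Z_i\in\mathfrak{sp}(n_i)$.

The $\psi^2\tilde\psi^2$ component now says that $(Z_1,Z_2)$ annihilates the tensor $\sum J_{AB}X_A\otimes Y_B$. The matrices $J$ for which this has a nonzero solution form an algebraic set.

To see that the set is proper, recall that a compact simple Lie algebra is generated by two elements. Consider the tensor $X\otimes Y+2X'\otimes Y'$, where $X,X'$ and $Y,Y'$ are orthonormal generating pairs. Its two singular values are distinct. A solution must therefore have $Z_1$ commuting with $X,X'$ and $Z_2$ commuting with $Y,Y'$, so it is zero.

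Outside this algebraic set we thus have $Z_1=Z_2=0$. Equation (A.1) and its analogue for $\tilde F$ become
$$Z_3^T\Lambda+\Lambda Z_3=0,$$
where $\Lambda$ is any left multiplication by $\mathfrak{sp}(n_1)$ or right multiplication by $\mathfrak{sp}(n_2)$ on $\mathcal M$. The transpose refers to the inner product of $\mathcal M$.

Choose anticommuting complex structures $\Lambda_1$, $\Lambda_2$ and $\Lambda_3=\Lambda_1\Lambda_2$ in $\mathfrak{sp}(n_1)$. The equations for $\Lambda_1$ and $\Lambda_2$ imply that $Z_3$ commutes with $\Lambda_3$. The equation for $\Lambda_3$ then gives $Z_3^T=-Z_3$. So $Z_3$ commutes with every $\Lambda$. The only such operators on $\mathcal M$ are real scalars, and hence $Z_3=0$. $\square$

## B Solvability for charges at most one

We use the notation of Section 2.4. Let $V_r$ be the eigenspace of $R$ with eigenvalue $r$, and suppose that only $|r|\le1$ occurs. Since $R+1$ is a derivation,
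$$[V_r,V_s]\subset V_{r+s+1}.$$
So $\bigoplus_{r>-1}V_r$ is a nilpotent ideal. It remains to show that the subalgebra $V_{-1}$ is solvable. We use the standard covering argument for complete spacelike submanifolds.

Under the rotations of $e_1,e_2,e_3$, only the spins $0,\frac12,1$ occur in $V$. Write the spin one part as $\mathbb R^3\otimes U_1$ and the spin zero part as $U_0$. Then $V_{-1}$ is the complex span of $\mathfrak u=\bar\zeta\otimes U_1$, and $V_0$ is the complex span of
$$U=(e_3\otimes U_1)\oplus iU_0 .$$
The bilinear form is positive on the first summand of $U$ and negative on the second.

Complex conjugation and the rotation by $\pi$ about $e_1$ both exchange $\zeta$ with $\bar\zeta$. Their product $\tau$ is therefore an antilinear automorphism of $\mathfrak g$. Its fixed space in $V_{-1}$ is $\mathfrak u$, and its $(-1)$-eigenspace in $V_0$ is $U$. So $\mathfrak u$ is a real form of $V_{-1}$, and it acts on $U$ by infinitesimal isometries.

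The generator $\rho=e_3\wedge\zeta$ annihilates $\zeta$ and is therefore a derivation. It sends $\bar\zeta\otimes w$ to $e_3\otimes w$. The identity $\rho[y,y']=[y,\rho y']-[y',\rho y]$ shows that
$$y\longmapsto(\operatorname{ad}_y|_U,\ \rho y)$$
embeds $\mathfrak u$ in the Lie algebra of affine isometries of $U$.

Let $\mathcal G$ be the corresponding connected Lie subgroup. Give it the left invariant Riemannian metric defined by the inner product of $U_1$. This metric is complete, and the orbit map $g\mapsto g\cdot0$ is an isometric immersion into $U$.

Compose the orbit map with the projection of $U$ onto $e_3\otimes U_1$. The projection discards a negative definite summand, so the composite does not decrease the length of any tangent vector. Since the dimensions agree, it is a local diffeomorphism, and the pullback of the Euclidean metric is complete. The composite is therefore a covering of Euclidean space. So $\mathcal G$ is contractible and contains no circle subgroup.

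Suppose that $\mathfrak u$ were not solvable. It would contain $\mathfrak{su}(2)$ or $\mathfrak{sl}(2,\mathbb R)$. Finite dimensional representations of these algebras integrate to $SU(2)$ or $SL(2,\mathbb R)$, so $\mathcal G$ would contain a circle. This is a contradiction. Hence $\mathfrak u$ is solvable, and so is $\mathfrak g$. $\square$
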